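\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Def1}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{On the Common Randomness Capacity of Receiver-Decomposable Two-way Channels:\\ Two Sharp Factors of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
Two terminals with no random sources of their own use a finite memoryless two-way channel that is receiver-decomposable (RD), meaning that its outputs are conditionally independent given its inputs. We compare the common randomness (CR) capacity $C$ with the sum capacity $S$, and with the largest mutual information rate $M$ that adaptive strategies can create between the two outputs. The rate $M$ is the multi-letter form of Hajizadeh's outer bound. For two independent one-way channels, the theorem of Venkatesan and Anantharam gives $C=M\le S$. We show that both relations fail for RD channels, and we find the worst case of each failure. Every RD channel satisfies $C\le M\le 2\min\{C,S\}$. For any $1\le x\le y\le 2$ we construct a sequence of RD channels, with growing alphabets, along which $C/S\to x$ and $M/S\to y$. So the terminals may agree on almost twice as many random bits as they can exchange message bits, and the outer bound may be almost twice the CR capacity even in its multi-letter form.

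\section{Introduction}
CR capacity goes back to Ahlswede and Csisz\'ar \cite{AC}. Venkatesan and Anantharam \cite{VA} determined it for two terminals that are joined by independent one-way channels and have only the channel noise to draw on. In their optimal scheme each terminal extracts bits from its own noise and sends them as a message. Ahmadi and Safavi-Naini \cite{AS} gave lower and upper bounds for general two-way channels. Hajizadeh \cite{H} asked for the CR capacity of RD channels without external randomness, contrasted it with the transmission capacity, and derived an outer bound from the entropies and the mutual information of the output sequences.

The solution in \cite{VA} suggests two principles. The first is that agreement requires messages, so that $C\le S$. The second is that the largest attainable mutual information can be had as common randomness, so that $C=M$. Without the RD condition both are false for a simple reason: the channel may ignore its inputs and hand out a common bit, or a dependent pair with no common part \cite{GK}. In an RD channel all dependence between the terminals has to pass through their inputs, and we know of no earlier counterexample to either principle.

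The following example refutes both. Let $\cA=\{0,1\}^d$, and let $\cB$ be a random-like family of functions from $\cA$ to $\mathbb Z_d$ whose members have names of about $d^4$ bits. Alice's input is a pair $(a,a')\in\cA^2$ and Bob's input is $b'\in\cB$. In each use Alice receives $d$ bits of pure noise, and Bob receives a random $b\in\cB$ with $b(a)=0$. If $b'(a')=0$, the use is called a \emph{pass}. On a pass Bob also receives $a'$, while Alice also receives the first $k$ bits of the name of $b'$ and a random function $c:\cB\to\mathbb Z_{2^g}$ with $c(b')=0$. For large $d$, the following hold up to $o(d)$.
\begin{itemize}
\item[i.] $k=d-2$ and $g=2$: Alice uses her noise as $a$, and in the next use the terminals enter $a'=a$ and $b'=b$. This is a pass, and it yields $2d$ common bits. However, the channel chose $b$, so it carries no message of Bob's. We prove that $C=2d$ and $S=d$.
\item[ii.] $k=0$ and $g=d$: The same scheme creates $2d$ bits of mutual information per use. Half of it consists of Alice's knowledge that $b'$ is one of the very many zeros of $c$. We prove that no other strategy recovers this half without giving up the other, so that $M=2d$ and $C=d$.
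\item[iii.] Any $k\ge0$ and $g\ge2$ with $k+g\le d$: We prove that $(S,C,M)=(d,\,d+k,\,d+k+g)$. These channels approach every pair of ratios $(C/S,M/S)$ that an RD channel with $C\ge S>0$ can have.
\end{itemize}
The precise statements are Theorems \ref{values} and \ref{region}. We do not obtain a formula for the CR capacity of every RD channel, and our examples need very large alphabets.

The main work is the converse for $C$. It must cover all adaptive strategies and must lie below $M$, so bounding the mutual information of the outputs cannot prove it. It combines the dependence balance idea of Hekstra and Willems \cite{HW} with the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW}. Our use of these partitions on a receiver's noise is akin to presampling for random oracles \cite{U,CDGS}. In \cite{GPW} the alphabet grows with the number of coordinates. Here the channel is fixed while the blocklength grows, and Lemma \ref{spread} controls the exceptional coordinates that then occur. Conditioning on success, as we do in both converses, is a standard device \cite{TW}.

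\section{Definition}
All alphabets are finite and logarithms are to base two.
\begin{Def1}
A memoryless two-way channel is \emph{RD} if its transition law has the form $p(y_1|x_1,x_2)p(y_2|x_1,x_2)$. It is \emph{decoupled} if the law has the form $p(y_1|x_2)p(y_2|x_1)$.
\end{Def1}

A \emph{strategy} of length $n$ makes Alice's input $X_{1,j}$ a function of her past outputs $Y_1^{j-1}$, and Bob's input $X_{2,j}$ a function of $Y_2^{j-1}$. As in \cite{VA,H}, an $(n,K,\lambda)$ strategy also has decisions $\Phi(Y_1^n),\Psi(Y_2^n)\in\{1,\dots,K\}\cup\{e\}$ with
\begin{equation}\label{def}
\frac{1-\lambda}{K}\le\Pr\{\Phi=\Psi=l\}\le\frac{1+\lambda}{K},\qquad l=1,\dots,K.
\end{equation}
The CR capacity $C$ is the supremum of $\liminf n^{-1}\log K_n$ over $(n,K_n,\lambda_n)$ strategies with $\lambda_n\to0$. The sum capacity $S$ is the largest $R_1+R_2$ in Shannon's capacity region \cite{Sh}, with independent uniform messages, adaptive encoders and vanishing average error. Put
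\[
M=\lim_{n\to\infty}\frac1n\max_{\text{strategies}}I(Y_1^n;Y_2^n).
\]
The limit exists by superadditivity. For an input law $p(x_1,x_2)$ write $H_i=H(Y_i|X_1,X_2)$, $I_1=I(X_1;Y_2|X_2)$ and $I_2=I(X_2;Y_1|X_1)$, and put
\begin{equation}\label{Rbar}
\bar R=\max_{p(x_1,x_2)}\big[\min\{H_1,I_1\}+\min\{H_2,I_2\}\big].
\end{equation}
This is the outer bound of \cite{H}. Expanding the sum of minima gives its four terms. Its auxiliary variables may be taken equal to the inputs, because conditioning on them cannot increase $I_1$ or $I_2$. The bound is derived from $H(Y_1^n,Y_2^n)$, $H(Y_1^n)$, $H(Y_2^n)$ and $I(Y_1^n;Y_2^n)$. The last of these is the smallest, so $M$ is the same bound before single-letterization.

We first record how the four quantities compare on any RD channel. Fano's inequality gives $C\le M$. For the time-averaged input law of a strategy, the chain rule and concavity give, as in \cite{H},
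\[
H(Y_1^n,Y_2^n)=n(H_1+H_2),\quad H(Y_1^n)\le n(H_1+I_2),\quad H(Y_2^n)\le n(H_2+I_1).
\]
Thus $I(Y_1^n;Y_2^n)$ is at most each of these and at most $n(I_1+I_2)$, so $M\le\bar R$. Each of $I_1,I_2$ is an achievable one-way rate, so $\bar R\le2S$.

Next, $C\ge\min\{H_1,I_1\}$, by a block scheme of the kind used in \cite{VA}. By continuity assume that $p$ is rational, and take $0<R<\min\{H_1,I_1\}$. In each of $\ell$ blocks of length $\ell$, Bob sends one fixed word. Alice uses a code of rate $R$ whose words all have joint type $p$ with Bob's word, with exponentially small maximal error \cite{CK}. She knows both inputs, so from her outputs she can extract a new message whose law is exponentially close to uniform. She sends it in the next block.

For large $\ell$ the resulting vector $(\Pr\{\Phi=\Psi=l\})_{l\le K}$ is within $1/\ell$ of uniform in $L^1$. Map the values of probability above $2/K$ to $e$, and put the others one at a time into the lightest of $\lfloor K/\ell\rfloor$ bins. This gives (\ref{def}) with $\lambda=5/\ell$ at a rate tending to $R$. The same argument applies to $\min\{H_2,I_2\}$, so $\bar R\le2C$. We have shown the following.

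\begin{prop}\label{sandwich}
Every RD channel satisfies $C\le M\le\bar R\le2\min\{C,S\}$.
\end{prop}

\section{The Channels and Their Achievable Rates}
From now on $d$ is a sufficiently large integer, $k\ge0$ and $g\ge2$ are integers with $k+g\le d$, and
\[
q=d,\qquad Q=2^g,\qquad t=d^3,\qquad N=d^6 .
\]
Constants in $O(\cdot)$ are absolute. Let $\cA=\{0,1\}^d$ and $\cB=\{0,1\}^{d^4}\times\mathbb Z_q$. Given functions $\rho_\sigma:\cA\to\mathbb Z_q$, we let $b=(\sigma,s)\in\cB$ act by $b(a)=\rho_\sigma(a)+s$. Let $h(b)$ be the first $k$ bits of $\sigma$. Part (b) of the next lemma is the usual two-source extractor property of a random function \cite{CG}.

\begin{lemma}\label{tables}
The functions $\rho_\sigma$ can be chosen so that the following hold.
\begin{itemize}
\item[(a)] A uniform $b\in\cB$ vanishes on any given set of $m\le t$ points with probability at most $2q^{-m}$.
\item[(b)] If measures $\mu$ on $\cA$ and $\nu$ on $\cB$ have total mass at most $1$ and all atoms at most $1/N$, then $(\mu\times\nu)\{(a,b):b(a)=0\}\le2/q$.
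\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose all values $\rho_\sigma(a)$ independently and uniformly. Recall that a sum of independent indicators with mean $z$ exceeds $2z$ with probability at most $\exp(-z/3)$.

The number of $\sigma$ for which $\rho_\sigma$ is constant on a given set of $1\le m\le t$ points has mean $2^{d^4}q^{1-m}\ge2^{d^4/2}$. There are at most $2^{d^4}$ such sets. Hence (a) holds with probability $1-o(1)$.

For $N$-element sets $\cA'\subset\cA$ and $\cB'\subset\cB$, the number of pairs with $b(a)=0$ is $\sum_{a\in\cA'}\sum_\sigma\mathbf 1\{(\sigma,-\rho_\sigma(a))\in\cB'\}$. Its mean is $N^2/q=d^{11}$, and there are $2^{O(d^{10})}$ pairs of sets. So with probability $1-o(1)$, (b) holds for uniform laws on $N$-element sets. Every measure in (b) is dominated by a mixture of such laws.
\end{IEEEproof}

Fix these functions.
\begin{Def1}
The channel $W_{d,k,g}$ has inputs $X_1=(a,a')\in\cA^2$ and $X_2=b'\in\cB$. It draws independently a uniform $r\in\cA$, a uniform $b\in\cB$ subject to $b(a)=0$, and a uniform function $c:\cB\to\mathbb Z_Q$ subject to $c(b')=0$. Its outputs are
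\[
(Y_1,Y_2)=\begin{cases}\big((r,c,h(b')),\ (b,a')\big)&\text{if }b'(a')=0\text{ (a pass)},\\ \big((r,\perp),\ (b,\perp)\big)&\text{otherwise.}\end{cases}
\]
\end{Def1}
This channel is RD. We may generate $b$ and $c$ as
\begin{equation}\label{noise}
b=(\sigma,-\rho_\sigma(a)),\qquad c=c^0-c^0(b'),
\end{equation}
where $\sigma$ and the function $c^0$ are uniform and independent of the inputs. Given $(r,\sigma,c^0)$, the outputs $Y_2$ and $Y_1$ take at most $q(2^d+1)$ and $2^{k+g}+1$ values. Therefore
\begin{equation}\label{Rup}
\bar R\le\max_p(I_1+I_2)\le d+k+g+\log d+2.
\end{equation}

Now use the strategy $a_{j+1}=a'_{j+2}=r_j$ and $b'_{j+2}=b_{j+1}$, with arbitrary initial inputs. Every use after the second is a pass. The triples $(r_j,b_{j+1},c_{j+2})$, $j\le n-2$, are independent and identically distributed; write $(r,b,c)$ for one of them. Both terminals know $(r,h(b))$, which is uniform on $d+k$ bits. Bob also knows $b$, and Alice also knows $c$.

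Given $(r,h(b))$, the element $b$ is uniform on a set $\cB'$ of size $2^{d^4-k}\ge Q$. The density of $c$ with respect to the uniform law is then $Q|\cB'|^{-1}\sum_{x\in\cB'}\mathbf 1\{c(x)=0\}$, whose second moment is at most $1+Q/|\cB'|\le2$. So the law of $c$ has divergence at most $1$ from uniform, and $I(b;c|r,h(b))\ge g-1$. It follows that
\begin{equation}\label{low}
C\ge d+k,\qquad M\ge d+k+g-1.
\end{equation}

For messages, Bob can fix some $b'$ with at least $2^d/q$ zeros and let Alice choose among them. Alternatively Alice can fix $a'$, and the calculation above applies to Bob's input. Hence
\begin{equation}\label{corners}
(d-\log d,\,0)\quad\text{and}\quad(0,\,k+g-1)\quad\text{are achievable rate pairs.}
\end{equation}

\section{The Sum Capacity}
Let $(a',b')$ be a random pair with $b'(a')=0$. Call a value \emph{heavy} if its marginal probability exceeds $1/N$, and \emph{light} otherwise. The pair has \emph{type 1} if $b'$ is heavy, \emph{type 2} if $b'$ is light and $a'$ is heavy, and \emph{type 3} if both are light. Let $\pi_1,\pi_2,\pi_3$ be the probabilities of the types. Only type 3 can carry much information in both directions, and it requires dependence.

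\begin{lemma}\label{gate}
(a) Let $\psi$ take at most $2^w$ values. Let $\hat b$ state whether $b'$ is heavy, and give $b'$ if it is and $\psi(b')$ if it is not. Then
\[
H(a',\hat b)\le2+\log N+d\pi_1+w\pi_2+(d+w)\pi_3 .
\]
(b) Let $\mathcal J$ be any event, and let $b^\circ$ equal $b'$ on $\mathcal J$ and $\perp$ elsewhere. Then
\[
\Pr\{\text{type 3 and }\mathcal J\}\le\frac{I(a';b^\circ)+1}{\log(q/2)} .
\]
\end{lemma}
\begin{IEEEproof}
For (a), condition on the type and note that each variable has fewer than $N$ heavy values. The event in (b) says that $a'$ and $b^\circ$ are light values with $b^\circ(a')=0$. Under the product of their marginals it has probability at most $2/q$, by Lemma \ref{tables}(b). Apply data processing to its indicator.
\end{IEEEproof}

Take a code of length $n$ for messages $U,V$ of rates $R_1,R_2$, with error at most $1/2$. Fix values of the noise $(r_j,\sigma_j,c_j^0)_{j\le n}$ in (\ref{noise}) for which the error is still at most $1/2$. This replaces the noisy links by noiseless ones, in the spirit of \cite{KEM}. It is the step that is not available for CR.

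For some set $\Pi$, the event that both messages are decoded and that the set of passes is $\Pi$ has probability at least $2^{-2n}$. Condition on this event. Then $H(U,V)\ge n(R_1+R_2)-2n$ and $I(U;V)\le2n$.

Let $A_j$ consist of $\rho_{\sigma_j}(a_j)$ and, if $j\in\Pi$, of $a'_j$. Let $B_j=(h(b'_j),c_j^0(b'_j))$ for $j\in\Pi$, and let it be empty otherwise. The transcript $T_j=(A_1,B_1,\dots,A_j,B_j)$ determines all outputs up to time $j$. So $A_j$ is a function of $(U,T_{j-1})$, and $B_j$ is a function of $(V,T_{j-1})$. The chain rule gives
\[
\sum_{j=1}^n\big[I(A_j;V|T_{j-1})+I(B_j;U|T_{j-1},A_j)\big]+I(U;V|T_n)=I(U;V)\le2n .
\]
By Lemma \ref{gate}(b), applied given $T_{j-1}$ with $\mathcal J$ the sure event, the expected number of passes of type 3 is at most $3n/\log(q/2)$. Lemma \ref{gate}(a) with $w=k+g\le d$ then gives $H(T_n)\le n(d+O(d/\log d))$. Given $T_n$, each message determines the other, so $H(U,V|T_n)=I(U;V|T_n)\le2n$. We conclude that
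\begin{equation}\label{Sup}
S\le d+O(d/\log d).
\end{equation}

\section{An Outer Bound Below the Mutual Information}\label{conv}
We now prove that $C\le d+k+O(d/\sqrt{\log d})$. To an arbitrary strategy we attach a public transcript and two private records, all used only in the analysis. Each record determines the common value but omits almost all of its terminal's noise. We show that the records are nearly independent given the transcript, although the full outputs need not be. This bounds both the entropy of the transcript and the entropy of the common value given the transcript.

\subsection{Two lemmas}
The first lemma is the density-restoring partition of \cite[Sec.~3.3]{GPW}, stated for general events.

\begin{lemma}\label{restore}
Let $\mu$ be a law on a finite set and $(E_i)_{i\in\mathcal I}$ a finite family of events. Let $\mathcal F$ be a family of subsets of $\mathcal I$ that contains $\emptyset$, and let $0<p<1$. Write $E_Z=\bigcap_{i\in Z}E_i$. The support of $\mu$ has a partition into cells $\Omega_Z\subset E_Z$, with distinct labels $Z\in\mathcal F$ and numbers $\delta_Z\in(0,1]$, such that
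\begin{itemize}
\item[(a)] $\mu(E_{Z'}|\Omega_Z)\le p^{|Z'|}$ whenever $Z'\cap Z=\emptyset$ and $Z\cup Z'\in\mathcal F$;
\item[(b)] $\mu(\Omega_Z)\ge\delta_Zp^{|Z|}$ and $\sum_Z\mu(\Omega_Z)\delta_Z^{-1/2}\le2$;
\item[(c)] the label of a $\mu$-random point has entropy at most $\E|Z|\log(1/p)+2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\Omega$ be the part of the support not yet covered. Choose an inclusion-maximal $Z\in\mathcal F$ with $\mu(E_Z|\Omega)\ge p^{|Z|}$; the empty set satisfies this inequality. Put $\Omega_Z=\Omega\cap E_Z$ and $\delta_Z=\mu(\Omega)$, and repeat. Maximality gives (a). The sum in (b) is a lower Riemann sum for $\int_0^1x^{-1/2}dx=2$. Part (c) follows from (b) and Jensen's inequality.
\end{IEEEproof}

Borrowing a term from \cite{ALWZ}, call a random set $X$ \emph{$\theta$-spread} if $\Pr\{Z\subset X\}\le2^{-\theta|Z|}$ for every fixed set $Z$. Any random subset of a $\theta$-spread set is $\theta$-spread.

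\begin{lemma}\label{spread}
Let $X,G,Z$ be random subsets of a finite set, with $X$ $\theta$-spread and $G\subset X$. For any finitely valued random variable $F$,
\[
\theta\,\E|G\cap Z|\le I(X;F)+I(G;Z|F)+\E|Z| .
\]
\end{lemma}
\begin{IEEEproof}
Define $\tilde P_{G|F}=\sum_xP(X=x)P_{G|X=x,F}$, taking $G=\emptyset$ where the conditional law is undefined. By data processing, the average divergence of $P_{G|F}$ from $\tilde P_{G|F}$ is at most $I(X;F)$. So with $\tilde P=P_{FZ}\tilde P_{G|F}$ we have $D(P_{FZG}\|\tilde P)\le I(G;Z|F)+I(X;F)$.

Under $\tilde P$, and given $(F,Z)$, the set $G$ is $\theta$-spread. Hence
\[
\tilde\E\big[2^{\theta|G\cap Z|}\,\big|\,F,Z\big]\le\sum_{Z'\subset Z}2^{\theta|Z'|}\tilde P(Z'\subset G|F)\le2^{|Z|}.
\]
Now use $\E f\le D(P_{FZG}\|\tilde P)+\log\tilde\E2^f$ with $f=\theta|G\cap Z|-|Z|$.
\end{IEEEproof}

\subsection{The public transcript}
Put
\[
\varepsilon=(\log d)^{-1/2},\qquad\theta_A=\varepsilon d,\qquad\theta_B=g+\varepsilon d .
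\]
Fix an $(n,K,\lambda)$ strategy with $\lambda<1$, $n\ge d$ and $2^{-n}\le1-\lambda$. For some set $\Pi$, the event that $\Phi=\Psi\ne e$ and that the set of passes is $\Pi$ has probability at least $2^{-2n}$. Let $P$ be the law conditioned on this event. All expectations and information quantities below refer to $P$.

Reduce the numerical values of $\Phi$ and $\Psi$ modulo $K'=\min\{K,2^{3nd}\}$. By (\ref{def}), each value now has $P$-probability at most $2^{2n+2}/K'$. Thus
\begin{equation}\label{Kphi}
\log K'-2n-2\le H(\Phi)\le3nd .
\end{equation}

The whole run is determined by $\omega_A=((r_j)_{j\le n},(c_j)_{j\in\Pi})$ and $\omega_B=(b_j)_{j\le n}$. Let $\mu_A,\mu_B$ be the uniform laws on the corresponding product spaces, with no zeros imposed. The channel law gives
\begin{equation}\label{dom}
P(\omega_A,\omega_B)\le2^{2n}q^nQ^{|\Pi|}\mu_A(\omega_A)\mu_B(\omega_B)\le2^{2nd}\mu_A(\omega_A)\mu_B(\omega_B).
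\end{equation}
We call $b_j$ Bob's $j$th \emph{table} and $c_j$ Alice's $j$th table. Each terminal plants zeros in the tables of the other. Alice's \emph{plants} are the pairs $(j,a_j)$ with $j\le n$, and Bob's plants are the pairs $(j,b'_j)$ with $j\in\Pi$.

We define a new transcript $T_j=(A_1,B_1,\dots,A_j,B_j)$ by induction. Its messages announce some plants, and a plant is \emph{open} until it is announced. Heavy values and types in use $j\in\Pi$ refer to the law $P(\cdot|T_{j-1})$. Round $j\le n$ is as follows.
\begin{itemize}
\item[1)] The message $A_j$ begins with $a'_j$ if $j\in\Pi$. Apply Lemma \ref{restore} to the law of the set of Alice's open plants of index at most $j$, given the transcript so far. The events are ``$(i,x)$ belongs to this set,'' all labels are allowed, and $p=2^{-\theta_A}$. The label of the actual cell is a set of her plants, and $A_j$ ends by announcing them.
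\item[2)] If $j\in\Pi$, the message $B_j$ begins with the variable $\hat b_j$ of Lemma \ref{gate}(a), with $\psi=h$. When $b'_j$ is heavy, this announces the plant $(j,b'_j)$. For every $j$, the message ends with a label obtained as in 1) from Bob's open plants of index at most $j$, with $p=2^{-\theta_B}$.
\end{itemize}
Lemma \ref{restore}(a) has two consequences. Given $(T_{j-1},A_j)$, Alice's remaining open plants of index at most $j$ form a $\theta_A$-spread set. Given $T_j$, Bob's form a $\theta_B$-spread set.

Once the preceding transcript is fixed, a terminal's $j$th input and its message in round $j$ are functions of the coordinates of its own $\omega$ with index less than $j$. We regard these functions as defined on the whole product space, using a dummy label for sets of plants that have conditional probability zero. Likewise, $\Phi$ and $\Psi$ are functions of $(T_n,\omega_A)$ and $(T_n,\omega_B)$.

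We bound $H(T_n)$ by Lemma \ref{gate}(a) and Lemma \ref{restore}(c). Apart from $O(\log d)$ per round, the costs are as follows. Alice's labels cost at most $n\theta_A$ in total. A pass of type 1 costs $d$. A pass of type 2 costs $k$, plus $\theta_B$ if its plant is ever announced, and $k+\theta_B\le d+\varepsilon d$. A pass of type 3 costs $d+k$, plus $\theta_B\le2d$ if its plant is ever announced. Let $m_3$ count the passes of type 3 whose plants are announced in rounds $1,\dots,n$. Then
\begin{equation}\label{HT}
H(T_n)\le n\big(d+k+2\varepsilon d+O(\log d)\big)+2d\,\E m_3 .
\end{equation}
In particular $H(T_n)=O(nd)$.

\subsection{The private records}
Each terminal keeps a set $\Omega$ that contains its actual $\omega$. It also keeps an ordered list $L$ of pairs $(i,x)$ such that its $i$th table vanishes at $x$ throughout $\Omega$. Initially $\Omega$ is the whole space and $L$ is empty. Each terminal makes $n+1$ moves. Bob's moves involve a random set $J\subset\Pi$, which is defined just below. Move $j$ has three steps.
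\begin{itemize}
\item[1)] \emph{Cut.} For each plant $(i,x)$ announced by the other terminal in round $j-1$, intersect $\Omega$ with the event that table $i$ vanishes at $x$.
\item[2)] \emph{Split.} Keep the points of $\Omega$ that give the actual values of the following data. For Alice the data are $(a_j,a'_j)$ if $j\le n$, and $\Phi$ if $j=n+1$. For Bob they are $B_{j-1}$, together with $b'_j$ if $j\in J$, and with $\Psi$ if $j=n+1$.
\item[3)] \emph{Restore.} Apply Lemma \ref{restore} to $\mu_A(\cdot|\Omega)$ or $\mu_B(\cdot|\Omega)$, with the events ``table $i$ vanishes at $x$'' for $i<j$ and $(i,x)\notin L$. For Alice, $p=2/Q$ and all labels are allowed. For Bob, $p=2/q$ and a label $Z$ is allowed if $L\cup Z$ has at most $t$ pairs from each table. Replace $\Omega$ by the actual cell, and append its label to $L$ in a fixed order.
\end{itemize}
Round $0$ is understood to be empty. After move $j$, membership in $\Omega$ depends only on coordinates of index less than $j$.

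Let a plant be announced in round $j$, where $j=n+1$ if it is still open after round $n$. The plant is \emph{caught} if it belongs to the other terminal's list after move $j$. Define $J$ as the set of indices of Bob's plants that are caught or are announced in rounds $1,\dots,n$. This is not circular, because neither $T_n$ nor Alice's moves involve $J$.

Alice's record $U_j$ consists of $T_{j-1}$ and the data and labels of her first $j$ moves. Bob's record $V_j$ consists of $J$, $T_{j-1}$ and the data and labels of his first $j$ moves. Then $U_j$ determines $A_j$, and $V_{j+1}$ determines $B_j$. We add a last round, in which $A_{n+1}$ announces all of Alice's open plants and $B_{n+1}$ announces Bob's open plants with index in $J$. These messages are functions of $U=U_{n+1}$ and $V=V_{n+1}$ respectively.

Let $m_A$ and $m_B$ be the numbers of caught plants of Alice and of Bob. Let $\Theta_A$ be the set of positions that Alice's caught plants occupy in Bob's final list $L_B$. Define $\Theta_B$ in the same way from Alice's final list $L_A$. Call a table of Bob \emph{full} if it has $t$ pairs in $L_B$, and let $m_0$ be the number of full tables.

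\subsection{The lists are short}
Consider either terminal, and let $Q_*$ be $Q$ for Alice and $q$ for Bob. Each step multiplies the measure of $\Omega$ by a ratio at most one. Let $2^{-\Lambda_1}$ be the product of these ratios over the cuts and splits, and $2^{-\Lambda_2}$ the product over the restoring steps. Let $\Delta$ be the sum of $\log(1/\delta_Z)$ over the restoring steps.

The final set has measure $2^{-\Lambda_1-\Lambda_2}\le2^nQ_*^{-|L|}$. For Bob this uses Lemma \ref{tables}(a). Lemma \ref{restore}(b) gives $\Lambda_2\le\Delta+|L|\log(Q_*/2)$. Together these give
\begin{equation}\label{Lbound}
|L|\le n+\Lambda_1+\Delta .
\end{equation}

Let $\Xi$ be the final record with the labels of the restoring steps omitted. Give a record with $\Xi=\xi$ the weight
\[
P(\Xi=\xi)\,2^{-\Lambda_2+\Delta/2-(n+1)} .
\]
These weights sum to at most one, by Lemma \ref{restore}(b) applied to each restoring step in turn. By (\ref{dom}), the probability of the record is at most $2^{2nd-\Lambda_1-\Lambda_2}$. Nonnegativity of divergence therefore yields
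\[
\E[\Lambda_1+\Delta/2]\le2nd+n+1+H(\Xi).
\]
By (\ref{Lbound}), $\E|L|=O(nd+H(\Xi))$. The same weights show that the entropy of the record is at most $H(\Xi)+\E\Lambda_2+n+1=O(nd^2+dH(\Xi))$.

For Alice, $H(\Xi)\le H(T_n)+2nd+H(\Phi)=O(nd)$. So $\E|L_A|=O(nd)$ and $H(U)=O(nd^2)$. Bob's $\Xi$ is a function of $(U,\Theta_B)$, because $\Psi=\Phi$ and each plant with index in $J$ is announced in $T_n$ or is marked by $\Theta_B$. Since $H(\Theta_B|U)\le\E|L_A|$, Bob's $\Xi$ has entropy $O(nd^2)$. Thus
\begin{equation}\label{lists}
\E|L_A|=O(nd),\qquad\E|L_B|=O(nd^2),\qquad\E m_0\le\E|L_B|/t=O(n/d).
\end{equation}

Describe $\Theta_A$ or $\Theta_B$ by its indicator string along the relevant list, followed by a stop symbol. Give the symbols $1$, stop and $0$ the probabilities $d^{-3}$, $d^{-3}$ and $1-2d^{-3}$. With (\ref{lists}) this shows that
\begin{equation}\label{advice}
H(\Theta_A)\le3(\log d)\E m_A+O(n),\qquad H(\Theta_B)\le3(\log d)\E m_B+O(n).
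\end{equation}

\subsection{Dependence is bounded by the caught plants}
Let $\kappa_A(u)$ be the product of the measure ratios of Alice's splitting and restoring steps, with the cuts left out. Define $\kappa_B(v)$ in the same way. Then $\kappa_A$ is a product of conditional laws for $U_j$ given $(U_{j-1},B_{j-1})$. Similarly, $2^{-n}\kappa_B$ is a product of a law for $V_1$ and of conditional laws for $V_{j+1}$ given $(V_j,A_j)$; the factor $2^{-n}$ accounts for $J$. Each of these laws has mass at most one on the records that occur.

Consider a cut by plants announced in round $j$. By Lemma \ref{restore}(a) for move $j$, each plant of index less than $j$ contributes a factor at most $2/Q_*$ to the ratio, unless it is caught or lies in a full table. Here we use that there is only one plant per table. A plant of index $j$ contributes exactly $1/Q_*$, since $\Omega$ does not yet depend on table $j$. The same estimate holds for one further cut, after move $n+1$, by all plants that are open after round $n$.

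Fix records $(u,v)$ of positive probability. They determine $m_A$ and $m_0$. They also determine $m_B$, since Bob's caught plants have indices in $J$. The record $u$ fixes all of Alice's plants. So the values of $\omega_B$ that occur with $(u,v)$ have $\mu_B$-measure at most $\kappa_B(v)(2/q)^{n-m_A-m_0}$. Each such $\omega_B$, together with $T_n$, fixes all of Bob's plants. So the values of $\omega_A$ that occur with $(u,v,\omega_B)$ have $\mu_A$-measure at most $\kappa_A(u)(2/Q)^{|\Pi|-m_B}$. By (\ref{dom}),
\[
P(u,v)\le2^{4n}q^{m_A+m_0}Q^{m_B}\kappa_A(u)\kappa_B(v).
\]
With (\ref{lists}) we obtain
\begin{equation}\label{Dup}
\cD:=\E\log\frac{P(U,V)}{2^{-n}\kappa_A(U)\kappa_B(V)}\le O(n)+(\log d)\E m_A+g\,\E m_B .
\end{equation}

Expand $\cD$ by the chain rule in the order $V_1,U_1,V_2,U_2,\dots$, with $U_0$ empty. Because of the form of $\kappa_A$ and $\kappa_B$,
\begin{equation}\label{created}
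\cD\ge\sum_{j=1}^{n+1}I(U_j;V_j|U_{j-1},T_{j-1})+\sum_{j=1}^nI(V_{j+1};U_j|V_j,A_j).
\end{equation}
For $j\le n+1$ put
\[
\alpha_j=I(A_j;V_j|T_{j-1}),\quad\beta_j=I(B_j;U_j|T_{j-1},A_j),\quad\Gamma_j=I(U_j;V_j|T_{j-1}).
\]
Starting from $\Gamma_j$, condition on $A_j$, extend $V_j$, condition on $B_j$ and extend $U_j$. This gives
\[
\Gamma_{j+1}=\Gamma_j-\alpha_j+I(V_{j+1};U_j|V_j,A_j)-\beta_j+I(U_{j+1};V_{j+1}|U_j,T_j).
\]
So (\ref{created}) says that $\sum_{j\le n}(\alpha_j+\beta_j)+\Gamma_{n+1}\le\cD$. Moreover $\Gamma_{n+1}\ge\alpha_{n+1}+\beta_{n+1}$, and $\Gamma_{n+1}\ge H(\Phi|T_n)$ because both records contain $\Phi=\Psi$. Hence
\begin{equation}\label{balance}
\sum_{j=1}^{n+1}(\alpha_j+\beta_j)\le\cD,\qquad H(\Phi|T_n)\le\cD .
\end{equation}

\subsection{The caught plants are bounded by dependence}
No plant announced in round $1$ is caught. Let $2\le j\le n+1$.

For Alice's plants, apply Lemma \ref{spread} given $(T_{j-2},A_{j-1})$. Let $X$ be the set of her plants of index less than $j$ that are open after round $j-1$. It is $\theta_A$-spread and is a function of $U_{j-1}$. Let $G$ be the part of $X$ in Bob's list after move $j$, let $Z$ be the set announced in $A_j$, and let $F=B_{j-1}$. Then $|G\cap Z|$ counts her caught plants announced in round $j$.

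Every member of $G$ is caught. So $G$ consists of the entries of Bob's current list that are marked by $\Theta_A$ and are still open. In particular it is a function of $(V_j,\Theta_A)$. The lemma gives
\[
\theta_A\E|G\cap Z|\le\beta_{j-1}+\alpha_j+I(A_j;\Theta_A|V_j)+\E|Z| .
\]

For Bob's plants, apply the lemma given $T_{j-1}$. Let $X$ be the set of his plants that are open after round $j-1$ and whose indices are less than $j$ \emph{and lie in $J$}. This is a subset of a $\theta_B$-spread set, and the restriction to $J$ makes it a function of $V_j$. Let $G$ be the part of $X$ in Alice's list after move $j$, let $Z$ be the set announced in $B_j$, and let $F=A_j$. All caught plants have indices in $J$, so $|G\cap Z|$ again counts those announced in round $j$. As before, $G$ is a function of $(U_j,\Theta_B)$, and
\[
\theta_B\E|G\cap Z|\le\alpha_j+\beta_j+I(B_j;\Theta_B|U_j)+\E|Z| .
\]

Now sum over $j$. Each terminal announces at most $n$ plants. Since $V_{j+1}$ determines $(V_j,A_j)$, we have $\sum_jI(A_j;\Theta_A|V_j)\le H(\Theta_A)$, and the corresponding bound holds for $\Theta_B$. By (\ref{advice}) and (\ref{balance}),
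\[
(\theta_A-3\log d)\E m_A\le\cD+O(n),\qquad(\theta_B-3\log d)\E m_B\le\cD+O(n).
\]
Substitute these in (\ref{Dup}). For large $d$, since $g\le d$,
\[
\frac{\log d}{\theta_A-3\log d}+\frac{g}{\theta_B-3\log d}\le\frac{2\log d}{\varepsilon d}+\frac1{1+\varepsilon/2}\le1-\frac\varepsilon4 .
\]
So $\cD\le(1-\varepsilon/4)\cD+O(n)$. As $\cD$ is finite, $\cD=O(n/\varepsilon)$.

\subsection{The resulting bound}
For $j\in\Pi$, apply Lemma \ref{gate}(b) given $T_{j-1}$, with $\mathcal J=\{j\in J\}$. Here $a'_j$ is part of $A_j$ and $b^\circ$ is a function of $V_j$, so the mutual information in that lemma averages to at most $\alpha_j$. Every pass counted by $m_3$ lies in $J$. Thus
\[
\E m_3\le\frac{\cD+n}{\log(q/2)}=O(\varepsilon n).
\]
By (\ref{Kphi}), (\ref{HT}) and (\ref{balance}),
\[
\log K'\le H(T_n)+\cD+2n+2\le n\big(d+k+O(\varepsilon d)\big).
\]
For large $d$ this is less than $3nd$, so $K'=K$. Together with (\ref{Rup})--(\ref{Sup}) and Proposition \ref{sandwich}, this proves the following.

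\begin{theorem}\label{values}
There are absolute constants $d_0$ and $c_0$ such that, for all integers $d\ge d_0$, $k\ge0$ and $g\ge2$ with $k+g\le d$, the RD channel $W_{d,k,g}$ satisfies
\begin{IEEEeqnarray*}{rCl}
d-\log d&\le&S\le d+c_0d/\log d,\\
d+k&\le&C\le d+k+c_0d/\sqrt{\log d},\\
d+k+g-1&\le&M\le\bar R\le d+k+g+\log d+2 .
\end{IEEEeqnarray*}
The upper bound on $C$ also bounds $\limsup n^{-1}\log K_n$ for $(n,K_n,\lambda)$ strategies with any fixed $\lambda<1$.
\end{theorem}

Given $1<x<y<2$, take $k=\lfloor(x-1)d\rfloor$ and $g=\lfloor(y-x)d\rfloor$. Then $C\ge S$ for large $d$, and $(C/S,M/S)\to(x,y)$. Proposition \ref{sandwich} excludes all points outside the closure of this range. We arrive at our main result.

\begin{theorem}\label{region}
As the channel ranges over all finite RD channels with $C\ge S>0$, the closure of the set of pairs $(C/S,M/S)$ is exactly the triangle $\{(x,y):1\le x\le y\le2\}$. Moreover, over all finite RD channels for which the denominators are positive,
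\[
\sup\frac CS=\sup\frac MC=\sup\frac{\bar R}C=2 .
\]
\end{theorem}

The lack of private randomness is not the cause of these gaps. Suppose that the terminals hold independent finite seeds of any size, counted with the outputs in the definition of $M$. The seeds can serve as messages, and their entropies cancel in the derivation of the bound $I_1+I_2$. So $S\le C\le M\le\max_p(I_1+I_2)\le2S$ in that model. In Section \ref{conv} we include the seeds in $\omega_A,\omega_B$ as coordinates of index $0$, and their laws in $\mu_A,\mu_B$; nothing else changes. The same triangle is therefore the closure of the set of ratio pairs over all RD channels with $S>0$.

\section{Comparison with the Decoupled Case}
On a decoupled channel the capacity formula of \cite{VA} coincides with (\ref{Rbar}), as observed in \cite{H}. Hence $C=M=\bar R\le S$ there. Theorem \ref{region} shows what remains of this for RD channels.

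On the achievability side, the rate of any scheme that extracts noise and sends it with a reliable two-way code is at most $S$. Such a scheme always attains half of the CR capacity, by the proof of Proposition \ref{sandwich}. On $W_{d,d-2,2}$ it attains only $1/2+o(1)$ of it, even with the best adaptive code.

On the converse side, $\bar R$ is always within a factor of two of the CR capacity. On $W_{d,0,d}$ it is too large by a factor $2-o(1)$, and so is $M$. No better single-letterization of the output entropies in \cite{H} can therefore give the capacity of RD channels, or even improve the worst-case factor.

Finally, compare these two channels directly, with all rates divided by $d$. By (\ref{corners}) and (\ref{Sup}), both capacity regions tend to the triangle $R_1+R_2\le1$. For both channels $M$ and $\bar R$ tend to $2$. Their CR capacities nevertheless tend to $2$ and to $1$.

\end{document}
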